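# How Deep Can a Spurious Local Minimum Be in Nonconvex Matrix Recovery?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex matrix recovery can have spurious local minima once its restricted isometry (RIP) constant $\delta$ exceeds $1/2$. We determine exactly how severe they can be. The *depth* of a point is the factor by which the objective must rise on a path from that point to the ground truth. When the search rank equals the true rank, the largest possible depth is $1/(4\delta(1-\delta))$, for every $\delta\ge1/2$ and every rank. One fixed measurement operator asymptotically attains this value for a randomly oriented ground truth. We also find the exact worst case for every search rank $r$ above the true rank $r^\star$. At condition number $\kappa$, spurious minima persist until $r\approx\kappa^2r^\star/4$, but they become shallow once $r\gg\kappa r^\star$. Finally, no spurious local minimum exists at the threshold itself. In particular, the well-known counterexample with $\delta=1/2$ is a degenerate saddle point.

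## 1 Introduction

The conditions under which low-rank matrix recovery has *no spurious local minima* are now well understood. Much less is known about the landscape when those conditions fail, although they fail for measurements that are only mildly ill-conditioned.

Let $Z\succeq0$ be an $n\times n$ matrix of rank $r^\star\ge1$, observed through a linear map $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^m$. The nonconvex approach picks a search rank $r\ge r^\star$ and applies local search to

$$\underset{x\in\mathbb R^{n\times r}}{\text{minimize}}\quad f(x)=\|\mathcal A(xx^T-Z)\|^2.\tag{1}$$

**Definition 1 (Restricted isometry).** Let $0<\delta<1$ and $\kappa=(1+\delta)/(1-\delta)$. We say that $\mathcal A$ satisfies $\delta$-RIP if

$$\kappa^{-1}\|F\|_F^2\le\|\mathcal A(F)\|^2\le\|F\|_F^2\tag{2}$$

for every symmetric $F$ of rank at most $r+r^\star$.

This is the usual definition, with $\mathcal A$ rescaled so that the upper constant is one. Under (2), the global minima of $f$ are the points with $xx^T=Z$. All other points are *spurious*.

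The first guarantees against spurious local minima required a small $\delta$ [2, 3]. Zhang, Josz, Sojoudi and Lavaei [1] then exhibited a spurious second-order critical point at $\delta=1/2$, and conjectured that this constant is the threshold. Their conjecture has since been proved and extended.

**Theorem 2 (Known threshold [4, 5, 6, 7]).** *Let $\delta^\star=1/(1+\sqrt{r^\star/r})$. If $\delta<\delta^\star$, then every second-order critical point of a $\delta$-RIP instance is a global minimum. If $\delta\ge\delta^\star$ and $n\ge r+r^\star$, then some $\delta$-RIP instance has a spurious second-order critical point, which is a local minimum if $\delta>\delta^\star$.*

### 1.1 How deep a local minimum?

Theorem 2 does not distinguish a slight dent in the landscape from a deep well. Yet in the experiments of [1], stochastic gradient descent (SGD) often succeeded on instances built to contain spurious minima. The following quantity makes the distinction.

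**Definition 3 (Depth).** The *pass level* and *depth* of a spurious point $x$ are

$$\beta(x)=\inf_{y(\cdot)}\ \max_{0\le t\le1}f(y(t)),\qquad \operatorname{depth}(x)=\frac{\beta(x)}{f(x)},$$

where the infimum is over continuous paths from $x$ to a global minimum.

The difference $\beta(x)-f(x)$ is the energy barrier that governs escape under small additive noise [9]. Mori et al. [8] argue that for SGD on least squares the ratio matters instead, because the noise variance is proportional to the loss. We treat both.

**How far can the counterexample of [1] be strengthened? That is, what is the greatest depth that a $\delta$-RIP instance can have?**

Norm preservation gives $\operatorname{depth}(x)\le\kappa$, by following a descent path for $\|xx^T-Z\|_F^2$. We know of no better bound in the literature for $\delta>\delta^\star$. The linear matrix inequalities of [1, 4, 5, 6] constrain the derivatives of $f$ at one point, whereas depth concerns entire paths.

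### 1.2 Our results

We answer the question for all $\delta$, $r$ and $r^\star$. The answer is already visible in two dimensions.

**Example 4.** For $\delta>1/2$, take

$$Z=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad\|\mathcal A(F)\|^2=\|F\|_F^2-\frac{\delta}{1+\delta}(F_{11}-F_{22})^2.$$

This instance satisfies $\delta$-RIP, and $f(0,\sqrt\delta)=1-\delta$. Every path from $(0,\sqrt\delta)$ to $(\pm1,0)$ crosses the hyperbola $x_2^2-x_1^2=(1-\delta)/(2\delta)$, on which

$$f(x)=\left(\|x\|^2-\tfrac12\right)^2+\frac1{4\delta}.$$

So $(0,\sqrt\delta)$ has depth at least $1/(4\delta(1-\delta))$.

No choice of dimension, rank, ground truth or measurements gives a deeper well.

**Theorem 5 (Exact rank).** *Let $r=r^\star$ and $1/2\le\delta<1$. Every spurious point of every $\delta$-RIP instance satisfies*

$$\operatorname{depth}(x)\le\frac1{4\delta(1-\delta)}=\frac{(\kappa+1)^2}{8(\kappa-1)}.$$

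*For $\delta>1/2$ and $n\ge2r$, equality holds at a spurious local minimum of some instance.*

Thus RIP controls the landscape well past its threshold. A climb of 4.2% always suffices at $\delta=0.6$, and a climb of 21% suffices at $\delta=1/\sqrt2$.

Section 3 gives the exact ratio and the exact difference for every $r\ge r^\star$. Section 4 shows that there are no spurious local minima at $\delta=\delta^\star$, the case left undecided by Theorem 2. Section 5 shows that the worst case does not require tailoring $\mathcal A$ to $Z$.

### 1.3 Related work

**Counterexamples.** At $\delta=1/2$, the instance in Example 4 is a rescaling of [1, Example 3]. A version for all ranks appears in [5] and [7, Example 2], where it is analyzed locally. It is the member $p=q$ of our family in Theorem 8. We compute its depth and show that it is extremal when $r=r^\star$. For $r>r^\star$, the extremal members have $p\ne q$.

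**Beyond the threshold.** Earlier results exclude spurious minima near the ground truth [4], or construct escape steps from a lifted problem [16]. They do not bound the pass level.

**Connectivity of sublevel sets.** Energy barriers and spurious valleys have been studied for neural networks, where they shrink or vanish with width [10, 11]. Our bounds are exact counterparts for (1). A gain from $\kappa^2$ to $\kappa$ also occurs in sparse optimization, where Axiotis and Sviridenko [15] obtain it by adaptive regularization.

**Majorization.** Bounding $f$ above by a Frobenius distance underlies singular value projection [12]. Ha, Liu and Barber [13] showed that second-order critical points are fixed points of that method. We join this upper bound to the norm-preserving one through a continuous family, in the spirit of Toland's duality for differences of convex functions [14].

### Notation

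Throughout,

$$k=\kappa-1=\frac{2\delta}{1-\delta},\qquad\omega=\sqrt{r^\star/r},$$

so $\delta\le\delta^\star$ is equivalent to $\omega k\le2$.

A symmetric $d\times d$ matrix $M$ has eigenvalues $\lambda_1(M)\ge\dots\ge\lambda_d(M)$. It splits as $M=M_+-M_-$ with $M_\pm\succeq0$ and $M_+M_-=0$. We set $\lambda_i^+(M)=\max\{\lambda_i(M),0\}$ for $i\le d$, and $\lambda_i^+(M)=0$ for $i>d$.

A *truncation* of $M$ is a matrix $\sum_{i\le\min(r,d)}\lambda_i^+(M)v_iv_i^T$, where $(v_i)$ is an orthonormal eigenbasis in the above order. Its squared Frobenius distance from $M$ is $\|M_-\|_F^2+\operatorname{tail}(M)^2$, where

$$\operatorname{tail}(M)^2=\sum_{i>r}\lambda_i^+(M)^2.$$

## 2 Key idea: Escape paths via a family of upper bounds

Fix a spurious point $x$ and write $X=xx^T$. The space $\operatorname{range}(X)+\operatorname{range}(Z)$ has dimension $d\le r+r^\star$. We restrict $f$ to factors whose columns lie in this space, and identify the space with $\mathbb R^d$. The restriction cannot decrease $\beta(x)$, and it preserves local minimality.

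Now (2) applies to every symmetric $d\times d$ matrix. Hence $\|\mathcal A(F)\|^2=\langle F,\mathcal HF\rangle$ for a self-adjoint operator with $\kappa^{-1}\mathcal I\preceq\mathcal H\preceq\mathcal I$. Define

$$E=X-Z,\qquad S=\mathcal HE,\qquad D=E-S,\qquad g=\langle D,S\rangle.$$

For $0\le c\le1$, define

$$M_c=Z+cD,\qquad f_c(y)=\|yy^T-M_c\|_F^2+c^2g.$$

Since $(\mathcal I-\mathcal H)E=D$ and $\langle E,D\rangle=\|D\|_F^2+g$, expanding gives

$$f_c(y)-f(y)=\big\langle yy^T-Z-cE,\ (\mathcal I-\mathcal H)(yy^T-Z-cE)\big\rangle\ge0.\tag{3}$$

Each $f_c$ therefore lies above $f$. The function $f_1$ touches $f$ at $x$, and $f_0$ touches it at the ground truth. Each $f_c$ is also a plain matrix factorization objective, so its sublevel sets are connected up to the symmetry $y\mapsto yR$ with $R$ orthogonal. Sliding $c$ from one to zero carries $x$ to the ground truth.

**Proposition 6.** *Let $h(c)=\min_yf_c(y)$. Then $\beta(x)\le\max\{f(x),\ \sup_{0\le c\le1}h(c)\}$.*

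*Proof.* Let $\ell$ exceed the right-hand side. Each set $U_c=\{y:f_c(y)<\ell\}$ is nonempty, and lies in $\{f<\ell\}$ by (3). Let $\Omega$ be the set of points joined to a global minimum by a path in $\{f<\ell\}$. It is invariant under $y\mapsto yR$. By Lemma 12 in the Appendix, each $U_c$ is either contained in $\Omega$ or disjoint from it.

The sets $\{c:U_c\cap\Omega\ne\emptyset\}$ and $\{c:U_c\setminus\Omega\ne\emptyset\}$ therefore partition $[0,1]$. Both are relatively open, because $f_c(y)$ is continuous in $c$. The first contains $0$, so it is all of $[0,1]$. Finally, $f_1(x)=f(x)<\ell$ gives $x\in U_1\subseteq\Omega$. ∎

It remains to estimate the eigenvalues of $M_c$ along a line segment.

## 3 Exact solutions

The worst case reduces to a maximization over a quarter circle. (Omitted proofs are in the Appendix.) For $p,q\ge0$ with $p^2+q^2=k$, set

$$\Gamma(p,q)=\frac{(\omega pq-1)_+}{\omega p+q}.$$

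Maximizing over these pairs, define

$$\Delta=1+\max\Gamma(p,q)^2,\qquad\Theta=\max\frac{\Gamma(p,q)^2}{1+q^2}.$$

Since the maximum of $pq$ is $k/2$, we have $\Delta>1$ exactly when $\delta>\delta^\star$.

**Theorem 7 (Upper bound).** *Every spurious point of every $\delta$-RIP instance satisfies*

$$\beta(x)\le\Delta\,f(x)\qquad\text{and}\qquad\beta(x)-f(x)\le\Theta\,\|Z\|_F^2.$$

Neither constant can be improved.

**Theorem 8 (Lower bound).** *Let $n\ge r+r^\star$, and let $p,q>0$ satisfy $p^2+q^2=k$ and $\omega pq>1$. Let $P,Q$ be orthogonal projectors of ranks $r^\star,r$ with $PQ=0$. Define*

$$B=\frac{p}{\sqrt r}Q-\frac{q}{\sqrt{r^\star}}P,\qquad\mathcal A(F)=F-\frac{1-\kappa^{-1/2}}{k}\langle B,F\rangle B,\qquad Z=\frac{q+1/q}{\sqrt{r^\star}}P.$$

*Then (2) holds for all matrices $F$. Any $x$ with $xx^T=pQ/\sqrt r$ is a spurious local minimum, and*

$$f(x)=\frac{\|Z\|_F^2}{1+q^2},\qquad\beta(x)\ge\big(1+\Gamma(p,q)^2\big)f(x).$$

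*In particular, each bound in Theorem 7 is attained whenever $\delta>\delta^\star$.*

The next corollary shows how the answer depends on the search rank.

**Corollary 9.** *We have*

$$\frac{(\omega k-2)_+^2}{2k(1+\omega)^2}\ \le\ \Delta-1\ \le\ \frac{k}{\big(1+(r/r^\star)^{1/3}\big)^3}.$$

*The left inequality is an equality when $r=r^\star$. The right inequality is asymptotically exact as $\kappa\to\infty$ with $r/r^\star$ fixed.*

For $r=r^\star$ and $k\ge2$, this gives $\Delta=(k+2)^2/(8k)=1/(4\delta(1-\delta))$, which proves Theorem 5. For $r^\star\le r\le k^2r^\star/16$, it gives

$$\frac{1}{32}\cdot\frac{(\kappa-1)r^\star}{r}\ \le\ \Delta-1\ \le\ \frac{(\kappa-1)r^\star}{r}.$$

So a search rank of order $\kappa r^\star$ is necessary and sufficient to bound the worst-case depth by a constant. Removing spurious minima altogether takes order $\kappa^2r^\star$. For example, at $\kappa=100$ the worst depth is about $12.9$ when $r=r^\star$, and is below $2$ when $r=48r^\star$. Spurious minima can still exist at $r=2450r^\star$.

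Here $\kappa$ is measured at rank $r+r^\star$. For a fixed operator, it may grow with $r$ [7].

## 4 Extension 1: No spurious local minima at the threshold

At $\delta=\delta^\star$, Theorem 7 says that every spurious point has depth one. This alone would still allow a local minimum on a plateau. Examining the cases of equality rules that out.

**Theorem 10.** *If $\mathcal A$ satisfies $\delta$-RIP with $\delta\le\delta^\star$, then every local minimum of (1) is global.*

Hence, for $n\ge r+r^\star$, spurious local minima are possible if and only if $\delta>\delta^\star$. The second-order critical points known at $\delta=\delta^\star$ are all degenerate saddles.

This can be checked directly for [1, Example 3]. In its original scaling, with $\tau=x_2^2-1/2$, the objective is

$$f(x)=\tfrac32+2x_1^4+8x_1^2\tau+2\tau^2.$$

Along the curve $\tau=-2x_1^2$ it equals $\tfrac32-6x_1^4$. So $(0,1/\sqrt2)$ is not a local minimum.

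In fact, gradient flow on this example recovers $Z$ from every start with $x_1\ne0$. The function is coercive and has five critical points, so each trajectory converges to one of them. The origin is a strict local maximum and cannot be the limit. Along the flow,

$$\frac{d}{dt}\frac{x_2^2}{|x_1|}=-24x_1^2\cdot\frac{x_2^2}{|x_1|}\le0,$$

which excludes $(0,\pm1/\sqrt2)$. Only $(\pm1,0)$ remain.

This does not contradict the 12% failure rate reported in [1]. That rate was measured after $10^3$ steps of SGD, and the descent from the saddle is only of fourth order.

## 5 Extension 2: One operator for most ground truths

The operator in Theorem 8, like those in [1], is built from the ground truth. One might hope that an operator chosen independently of $Z$ has only shallow minima. It need not.

Let $n$ be even. Split each matrix into four $\frac n2\times\frac n2$ blocks, and define

$$\mathcal A_0(F)=\begin{bmatrix}F_{11}&F_{12}/\sqrt\kappa\\F_{21}/\sqrt\kappa&F_{22}\end{bmatrix}.$$

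This operator observes every entry with one of two weights, and satisfies (2) for all $F$. For $n=2$, it gives the quadratic form of Example 4 in a basis rotated by $45^\circ$.

**Theorem 11.** *Fix $\delta>1/2$, $\epsilon>0$, $r=r^\star$, and an $r\times r$ positive definite diagonal matrix $\Lambda$. Let $Z=W\Lambda W^T$, where $W$ is a uniformly random $n\times r$ matrix with orthonormal columns. With probability tending to one as $n\to\infty$, the instance $(\mathcal A_0,Z)$ has a spurious local minimum of depth at least $1/(4\delta(1-\delta))-\epsilon$.*

Thus neither the threshold $1/2$ nor the bound of Theorem 5 improves if we ask for a guarantee only for most ground truths.

## 6 Conclusions

The counterexample of [1] marks where spurious second-order critical points first appear. Spurious local minima appear immediately afterwards. Their worst-case depth is exactly $1/(4\delta(1-\delta))$ at the true rank, and a single operator approaches this value for most ground truths. Overparameterization makes the minima shallow long before it removes them.

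These results concern the landscape. Our escape paths depend on $Z$, so they do not give an algorithm, and we prove no running time for SGD. Whether shallow minima permit efficient escape in high dimension is a separate question.

## Appendix A: Proofs

We use Weyl's inequality in the following form. If $M\preceq L+N$, where $N\succeq0$ and $L$ is symmetric of rank at most $j$, then

$$\lambda_{j+i}^+(M)\le\lambda_i^+(N)\qquad\text{for all }i\ge1.\tag{4}$$

In particular, $\operatorname{tail}(M)\le\|N\|_F$ when $j=r$.

### A.1 Technical lemmas

The first lemma records the classical landscape of matrix factorization (compare [17]).

**Lemma 12.** *Let $M$ be symmetric, and let $\varphi(y)=\|yy^T-M\|_F^2$ on $\mathbb R^{d\times r}$.*

*(a) If $y$ is a local minimum of $\varphi$, then $yy^T$ is a truncation of $M$.*

*(b) If $\varphi(y)<\ell$ and $\varphi(y')<\ell$, then a path in $\{\varphi<\ell\}$ joins $y$ to $y'R$ for some orthogonal $R$.*

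*Proof.* (a) Put $N=M-yy^T$. Stationarity gives $Ny=0$. Thus $M$ acts as $yy^T$ on $\operatorname{range}(y)$, and as $N$ on its orthogonal complement.

Let $\sigma=\lambda_{\min}(y^Ty)$, with unit eigenvector $a$. For a unit vector $w\perp\operatorname{range}(y)$,

$$\varphi(y+twa^T)=\varphi(y)+2t^2(\sigma-w^TNw)+O(t^3).$$

So every eigenvalue of $M$ on the complement is at most $\sigma$. If $y$ has rank $r$, then $yy^T$ carries the $r$ largest eigenvalues of $M$. Otherwise $\sigma=0$ and $yy^T=M_+$. In both cases $yy^T$ is a truncation.

(b) Each component of $\{\varphi<\ell\}$ is open, bounded and path-connected. It contains a local minimum, since $\varphi=\ell$ on its boundary. We may therefore assume that $y$ and $y'$ are local minima.

By (a), they give truncations for two ordered eigenbases. These bases differ by an orthogonal map $O_1$ that preserves each eigenspace of $M$. Changing signs of basis vectors leaves the truncations unchanged, so we may assume that $O_1$ has determinant one on each eigenspace. Then there is a path $O_t$ of orthogonal matrices from $I$ to $O_1$, all commuting with $M$.

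The value $\varphi(O_ty)$ is constant. Also $(O_1y)(O_1y)^T=y'y'^T$, so $O_1y=y'R$ for some orthogonal $R$. ∎

Next we estimate $h(c)$. In the setting of Section 2, put

$$p_0=\|D_+\|_F,\qquad q_0=\|D_-\|_F,\qquad s=\|S_-\|_F,\qquad G=g+\|S_+\|_F^2.$$

**Lemma 13.** *We have $p_0^2+q_0^2\le kg$ and $f(x)=s^2+G$. For $0\le c\le1$,*

$$h(c)\le\operatorname{tail}(M_c)^2+c^2G,$$

$$\operatorname{tail}(M_c)\le\min\big\{c\,\omega p_0,\ \ s+(1-c)q_0,\ \ s+(1-c)(\|Z\|_F-s)\big\}.$$

*Proof.* Every eigenvalue $\mu\in[1/\kappa,1]$ of $\mathcal H$ satisfies $(1-\mu)^2\le k\mu(1-\mu)$. Hence $p_0^2+q_0^2=\|D\|_F^2\le kg$. Also $f(x)=\langle E,S\rangle=g+\|S\|_F^2=s^2+G$.

We use three expressions for the same matrix:

$$M_c\ =\ Z+cD\ =\ X-S-(1-c)D\ =\ cX+(1-c)Z-cS.$$

The third gives $-M_c\preceq cS_+$, so $\|(M_c)_-\|_F\le c\|S_+\|_F$ by (4) with $j=0$. Evaluating $f_c$ at a factor of a truncation of $M_c$ gives the bound on $h(c)$.

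The first gives $M_c\preceq Z+cD_+$. By (4),

$$\lambda_{r+i}^+(M_c)\le c\,\lambda^+_{r-r^\star+i}(D),\qquad i=1,\dots,r^\star.\tag{5}$$

These indices cover the whole tail, because $d\le r+r^\star$. The right side involves the $r^\star$ smallest of $\lambda_1^+(D),\dots,\lambda_r^+(D)$, whose squares sum to at most $(r^\star/r)p_0^2$. This proves the first tail bound.

The other two follow from (4) with $j=r$ and the triangle inequality, since

$$M_c\preceq X+\big[S_-+(1-c)D_-\big],\qquad M_c\preceq cX+\big[(1-c)Z+cS_-\big].\qquad∎$$

The last lemma carries out the maximization over $c$.

**Lemma 14.** *Let $u,s\ge0$, $q>0$ and $\Gamma=(uq-1)_+/(u+q)$. For $0\le c\le1$,*

$$\min\{cu,\ s+(1-c)q\}^2+c^2\le1+s^2+\Gamma^2\,\frac{(s+q)^2}{1+q^2}.$$

*Proof.* If $u\le s$, the left side is at most $1+s^2$. Suppose that $u>s$. The two terms in the minimum cross at $c_0=(s+q)/(u+q)<1$. The left side is increasing on $[0,c_0]$ and convex on $[c_0,1]$, and it equals $1+s^2$ at $c=1$. So it suffices to bound its value at $c_0$, which is

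$$V=\frac{(s+q)^2(1+u^2)}{(u+q)^2}.$$

If $uq\le1$, then $t\mapsto(t+q)^2/(1+t^2)$ is nondecreasing on $[0,u]$, because its derivative has the sign of $1-tq$. Comparing $t=s$ with $t=u$ gives $V\le1+s^2$.

If $uq>1$, the identity $(1+u^2)(1+q^2)=(u+q)^2+(uq-1)^2$ gives

$$V=(1+\Gamma^2)\frac{(s+q)^2}{1+q^2}.\tag{6}$$

The claim follows from the Cauchy–Schwarz inequality $(s+q)^2\le(1+s^2)(1+q^2)$. ∎

### A.2 Proof of Theorem 7

By Proposition 6, it suffices to bound $h(c)$. Lemma 13 gives $0\le g\le G$. If $G=0$, then $p_0=0$ and $h\equiv0$, so $\beta(x)=f(x)$.

Otherwise, scale $X$ and $Z$ by a common factor so that $G=1$. Both claimed inequalities are invariant under this scaling. Now $f(x)=1+s^2$ and $p_0^2+q_0^2\le k$.

Let $q=\min\{q_0,\|Z\|_F-s\}$. If $q\le0$, then $\operatorname{tail}(M_c)\le s$, so $h(c)\le f(x)$ and we are done. If $q>0$, let $p=\sqrt{k-q^2}\ge p_0$. Lemmas 13 and 14, with $u=\omega p$, give

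$$h(c)\le f(x)+\Gamma(p,q)^2\,\frac{(s+q)^2}{1+q^2}.$$

Using $(s+q)^2\le(1+q^2)f(x)$ gives the first claim. Using $s+q\le\|Z\|_F$ gives the second. ∎

### A.3 Proof of Theorem 8

Since $\|B\|_F^2=k$, the map $\mathcal A$ scales $B$ by $\kappa^{-1/2}$ and fixes its orthogonal complement. This proves (2) for all $F$, and gives $\|\mathcal A(F)\|^2=\|F\|_F^2-\langle B,F\rangle^2/\kappa$.

For any $y$, define $c(y)=\langle B,yy^T-Z\rangle/\kappa$. Expanding the square shows that

$$f(y)=\|yy^T-(Z+cB)\|_F^2+c^2\qquad\text{at }c=c(y).$$

Put $s=1/q$ and $u=\omega p$. Then $u>s$, and

$$Z+cB=\frac{cu}{\sqrt{r^\star}}\,Q+\frac{s+(1-c)q}{\sqrt{r^\star}}\,P.$$

Let $c_0=(s+q)/(u+q)\in(0,1)$. For $c_0\le c\le1+s/q$, the coefficient of $P$ is nonnegative and at most that of $Q$. Whenever $c=c(y)$ lies in this interval, the Eckart–Young theorem gives

$$f(y)\ge\big(s+(1-c)q\big)^2+c^2=1+s^2+\kappa(1-c)^2.\tag{7}$$

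We have $xx^T-Z=B-sP/\sqrt{r^\star}$. Hence $c(x)=(k+qs)/\kappa=1$ and $f(x)=1+s^2=\|Z\|_F^2/(1+q^2)$. Since $c(\cdot)$ is continuous, (7) shows that $x$ is a local minimum.

Along any path from $x$ to a global minimum, $c(y)$ moves from $1$ to $0$, so it takes the value $c_0$. At that point, (7) and (6) give

$$f(y)\ge c_0^2(1+u^2)=\big(1+\Gamma(p,q)^2\big)\frac{(s+q)^2}{1+q^2}=\big(1+\Gamma(p,q)^2\big)f(x).\qquad∎$$

### A.4 Proof of Corollary 9

The choice $p=q=\sqrt{k/2}$ gives the lower bound. If $\omega=1$ and $pq>0$, then $\Gamma\le(pq-1)_+/(2\sqrt{pq})$. This expression is nondecreasing in $pq\le k/2$, so the same choice is optimal.

For the upper bound, put $t=\omega^{-2/3}=(r/r^\star)^{1/3}$. For $p,q>0$,

$$\Gamma=\Big(1-\frac1{\omega pq}\Big)_+\Big(\frac1{\omega p}+\frac1q\Big)^{-1}.$$

Hölder's inequality gives

$$\frac1{\omega p}+\frac1q\ge\frac{(1+t)^{3/2}}{\sqrt k},$$

which proves the upper bound. Equality holds here at $p^2=kt/(1+t)$ and $q^2=k/(1+t)$. At that point $\omega pq=k/(t(1+t))$ tends to infinity with $k$, so the bound is asymptotically exact. ∎

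### A.5 Proof of Theorem 10

Suppose that $x$ is a spurious local minimum, and adopt the notation of Section 2 and Lemma 13. By (3), $x$ is also a local minimum of $f_1$. By Lemma 12, $X$ is the truncation of $M_1=X-S$ for some eigenbasis $(v_i)$. Therefore

$$S_+X=S_-X=0,\qquad S_-=\sum_{i>r}\lambda_i^+(M_1)v_iv_i^T,\qquad s=\operatorname{tail}(M_1)\le\omega p_0.$$

**Step 1: The estimates are tight.** Since $D=X-Z-S$,

$$\langle D,S_+\rangle=-\langle Z,S_+\rangle-\|S_+\|_F^2\le-\|S_+\|_F^2.$$

Hence $G\le-\langle D,S_-\rangle$. Using Lemma 13 and $\omega k\le2$, we obtain

$$G\le\langle D_-,S_-\rangle\le q_0s\le\omega p_0q_0\le\frac\omega2(p_0^2+q_0^2)\le\frac{\omega k}2\,g\le g\le G.$$

Equality therefore holds throughout. If $G=0$, then $p_0=0$, so $s=0$ and $f(x)=0$, a contradiction. Thus $G>0$, and so $q_0,s>0$.

Equality in the second step makes $D_-$ a positive multiple of $S_-$. Equality in the third gives $s=\omega p_0$, so every inequality in (5) is an equality at $c=1$.

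**Step 2: Two eigenvalues of $M_1$ coincide.** Let $j=\operatorname{rank}(S_-)$, so that $1\le j\le r^\star$. Write

$$Z=(X-D_+-S_+)+(S_-+D_-).$$

The equality $g=G$ gives $S_+=0$. The two summands then have orthogonal ranges, and the second has rank $j$. Hence $\operatorname{rank}(X-D_+)=r^\star-j$.

Apply (4) to $X=(X-D_+)+D_+$, and then use equality in (5):

$$\lambda_r^+(M_1)=\lambda_r^+(X)\le\lambda^+_{r-r^\star+j}(D)=\lambda_{r+j}^+(M_1).$$

The last quantity is positive, by the definition of $j$. So $\lambda_r(M_1)=\lambda_{r+1}(M_1)=\sigma$ for some $\sigma>0$.

**Step 3: A rotation decreases $f$.** Put $v=v_r$ and $w=v_{r+1}$. Let $O_\theta$ rotate their plane by the angle $\theta$ and fix its orthogonal complement. Since $O_\theta$ commutes with $M_1$, we have $f_1(O_\theta x)=f_1(x)=f(x)$. With $F_\theta=O_\theta XO_\theta^T-X$, identity (3) gives

$$f(O_\theta x)=f(x)-\langle F_\theta,(\mathcal I-\mathcal H)F_\theta\rangle.$$

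Because $D_-$ is a positive multiple of $S_-$, we have $D_-v=0$ and $Dw=-\nu w$ for some $\nu>0$. Thus $v^TDv\ge0$ and $v^TDw=0$. For $0<\theta<\pi$,

$$\langle E,(\mathcal I-\mathcal H)F_\theta\rangle=\langle D,F_\theta\rangle=-\sigma\sin^2\theta\,(\nu+v^TDv)\ne0.$$

So $F_\theta$ is not in the kernel of the positive semidefinite operator $\mathcal I-\mathcal H$. Hence $f(O_\theta x)<f(x)$ for arbitrarily small $\theta$, contradicting local minimality. ∎

### A.6 Proof of Theorem 11

Order $\Lambda$ so that its last diagonal entry $\lambda$ is the smallest. Let $W_1,W_2$ be the upper and lower halves of $W$. We can realize $W$ as $K(K^TK)^{-1/2}$ with $K$ standard Gaussian, so the law of large numbers gives $W_i^TW_i\to I/2$ in probability. Define

$$U_i=W_i(W_i^TW_i)^{-1/2},\qquad T=\begin{bmatrix}U_1&0\\0&U_2\end{bmatrix},\qquad Z_0=\frac12\begin{bmatrix}\Lambda&\Lambda\\\Lambda&\Lambda\end{bmatrix}.$$

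Then $T^TT=I$, and $\eta=\|Z-TZ_0T^T\|_F\to0$ in probability. We work on the event $\eta<\lambda/2$. Let $\tilde f$ be the objective with ground truth $TZ_0T^T$. By the triangle inequality, $|f^{1/2}-\tilde f^{1/2}|\le\eta$ everywhere.

**Step 1: A separating surface.** For $y\in\mathbb R^{n\times r}$, let $Y=T^Tyy^TT$, and define

$$C=\frac k\kappa\Big(Y_{12}-\frac\Lambda2\Big),\qquad N(y)=\frac\Lambda2+C,\qquad M=\begin{bmatrix}\Lambda/2&N(y)\\N(y)^T&\Lambda/2\end{bmatrix}.$$

Compression by $U_1$ and $U_2$ does not increase the norm of any block. Hence

$$\begin{aligned}\tilde f(y)&\ge\|Y_{11}-\tfrac\Lambda2\|_F^2+\|Y_{22}-\tfrac\Lambda2\|_F^2+\tfrac2\kappa\|Y_{12}-\tfrac\Lambda2\|_F^2\\&=\|Y-M\|_F^2+\tfrac2k\|C\|_F^2.\end{aligned}$$

Suppose that $N=N(y)$ is singular. Then $\|C\|_F\ge\lambda/2$. Moreover,

$$M\succeq\frac\lambda2I+\begin{bmatrix}0&N\\N^T&0\end{bmatrix}.$$

The eigenvalues of the last matrix are plus and minus the singular values of $N$, so at least $r+1$ of them are nonnegative. Thus $\lambda_{r+1}(M)\ge\lambda/2$. Since $\operatorname{rank}(Y)\le r$, this gives $\|Y-M\|_F\ge\lambda/2$. We conclude that

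$$\det N(y)=0\quad\Longrightarrow\quad\tilde f(y)\ge\lambda^2\Big(\frac14+\frac1{2k}\Big)=\frac{\lambda^2}{4\delta}.\tag{8}$$

**Step 2: A low point on the far side.** Let $e$ be the last coordinate vector of $\mathbb R^r$, and let $w_\pm=(e,\pm e)/\sqrt2\in\mathbb R^{2r}$. Choose $x\in\mathbb R^{n\times r}$ with

$$xx^T=T\big(Z_0-\lambda w_+w_+^T+\delta\lambda w_-w_-^T\big)T^T.$$

This is possible because the right side is positive semidefinite of rank $r$. Direct computation gives

$$\tilde f(x)=(1-\delta)\lambda^2,\qquad N(x)=\frac\Lambda2-\delta\lambda ee^T.$$

Since $\delta>1/2$, we have $\det N(x)<0$. At a global minimum of $f$, we have $\|C\|_F\le\eta<\lambda/2$, so $\det N>0$. Every path between the two points meets the surface in (8). Therefore

$$\operatorname{depth}(x)\ge\left(\frac{\lambda/(2\sqrt\delta)-\eta}{\lambda\sqrt{1-\delta}+\eta}\right)^2,$$

and the right side tends in probability to $1/(4\delta(1-\delta))>1$.

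**Step 3: Passing to a local minimum.** When $\beta(x)>f(x)$, choose $\ell$ strictly between them. The component of $\{f<\ell\}$ containing $x$ is open and bounded, and contains no global minimum. Since $f=\ell$ on its boundary, $f$ attains its minimum over the component at some point $x'$.

This point is a spurious local minimum with $f(x')\le f(x)$. Also $\beta(x)\le\max\{\ell,\beta(x')\}$, so $\beta(x')\ge\beta(x)$. Hence $\operatorname{depth}(x')\ge\operatorname{depth}(x)$. ∎
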